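# Bayesian Agreement in Two Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayesian predictors with a common prior can agree to within $\epsilon$ using a number of bits that does not depend on the prior, but the known protocols use on the order of $1/\epsilon^2$ rounds. We show that one message and one reply always suffice, and we determine the price. For a target in $[0,1]^d$, the worst-case communication of deterministic two-message protocols with expected disagreement $\epsilon$ lies between $(c/\epsilon)^{d+2}/\log(1/\epsilon)$ and $(C/\epsilon)^{d+2}$, where $c$ and $C$ are absolute constants. For a single probability this is $\widetilde\Theta(\epsilon^{-3})$, polynomially more than the $O(\epsilon^{-2})$ bits that suffice with unlimited interaction.

## 1 Introduction

Suppose that two predictors, such as a model and a human expert, see different features of the same example and want to reconcile their forecasts. Aaronson (2005) proved that if they share a prior, then a conversation of $O(1/\epsilon^2)$ bits brings their posterior expectations within about $\epsilon$ of each other, however large the feature spaces are. In that conversation the speaker changes after every few bits. His lower bound is only $\Omega(\log(1/\epsilon))$, and he asked whether polynomially many bits are ever necessary.

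This paper asks how much of the interaction is needed, and what it costs to remove it. Rounds cannot be removed in the usual way, by having one party send her answers to all possible questions in advance. The extra answers are evidence, a Bayesian listener updates on them, and agreement is lost. We show that two messages, the fewest possible, are nevertheless enough for every prior, and we find the optimal exponent of $1/\epsilon$ in every dimension.

### 1.1 Related Work

#### 1.1.1 Agreement protocols

Aumann (1976) showed that posteriors which are common knowledge coincide. Geanakoplos and Polemarchakis (1982) showed that repeatedly announcing posteriors leads to agreement on a finite space. Aaronson (2005) gave the bound $O(1/(\delta\epsilon^2))$ for agreement to within $\epsilon$ with probability $1-\delta$. He also gave a prior on which announcing posteriors takes nearly $1/\epsilon^2$ rounds, and a faster protocol tailored to that prior.

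Frongillo et al. (2023) state the $O(1/\epsilon^2)$ bound for mean-square disagreement and study when agreement implies accuracy. Collina et al. (2025) replace Bayesian rationality by calibration conditions and obtain $O(d/(\delta\epsilon^2))$ rounds for $d$-dimensional targets. Bedaywi et al. (2026) study short conversations whose goal is a good decision. We know of no earlier prior-independent bound for agreement in a constant number of messages.

#### 1.1.2 Layered prediction and calibration

Our upper bound uses a telescoping argument. If each layer of a predictor can correct the bias of the previous layer on the cells of some partition, then the squared biases are summable over the layers. Veness et al. (2017, Theorem 1) use this argument for gated linear networks. Closely related potential arguments underlie Aaronson's theorem and the multicalibration algorithm of Hébert-Johnson et al. (2018), which also uses the level sets of the current predictor as cells. Here one party computes all the layers before anything is sent.

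#### 1.1.3 Miscellaneous

Our hard prior builds on the augmented index distribution, which goes back to Miltersen et al. (1998). Flipping coins with many different biases to force calibration error is a familiar idea in sequential calibration, as is the difficulty that a forecaster can cover up errors by altering its forecasts (Qiao and Valiant, 2021). We also use inequalities of Hoeffding (1963) and Burkholder (1973).

### 1.2 Contribution

We prove the following.

- For every prior, one message of at most $(C/\epsilon)^{d+2}$ bits and a reply of $O(d\log(1/\epsilon))$ bits give agreement. The reply is just the second party's rounded estimate.
- For some prior, the first message needs $(c/\epsilon)^{d+2}/\log(1/\epsilon)$ bits. This holds even with public coins, a randomized first message and a reply of unlimited length.
- A third message can reduce the cost from $\widetilde\Omega(\epsilon^{-(d+2)})$ to $O(d\log(1/\epsilon))$.

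The matching bounds concern expected disagreement and replies that use little or no private randomness. Outside this setting we prove weaker polynomial lower bounds. We do not settle Aaronson's question for protocols with unlimited interaction.

### 1.3 Paper Outline

Section 2 defines the model and relates agreement to calibration. Section 3 gives the protocol, and Section 4 gives the lower bound. Section 5 compares the results with interactive protocols. Proofs not given in the text are in the appendices.

## 2 Two-Message Protocols

We first fix the model, and then identify the quantity that both of our bounds control.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $\|\cdot\|_2$. Entropy $H$, mutual information $I$ and $\log$ are in base two, and $\ln$ is the natural logarithm. All random variables take finitely many values.

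### 2.2 Model

An *instance* consists of a joint distribution of $(X,Y)$ and a target $f=f(X,Y)\in[0,1]^d$. Both parties know the instance. Alice observes $X$ and Bob observes $Y$.

In a *two-message protocol*, Alice sends a message $M$ that depends on $X$, and Bob sends a reply $R$ that depends on $(Y,M)$. The protocol may be tailored to the instance. The final estimates are the posterior expectations
$$
A=\mathbb E[f\mid X,M,R],\qquad B=\mathbb E[f\mid Y,M,R]=\mathbb E[f\mid Y,M].
$$

**Agreement.** The parties *$\epsilon$-agree* if $\mathbb E\|A-B\|\le\epsilon$. They *$(\epsilon,\delta)$-agree* if $\mathbb P(\|A-B\|>\epsilon)\le\delta$. Since $\|A-B\|\le1$, $(\epsilon,\epsilon)$-agreement implies $2\epsilon$-agreement.

Let $\mathrm{CC}_2(\epsilon,d)$ be the least number of bits with which every instance has a deterministic two-message protocol achieving $\epsilon$-agreement.

**Randomness.** Deterministic messages are the basic model of Aaronson (2005), and our protocol is of this kind. In lower bounds we allow $M$ to be drawn from a distribution depending on $X$, and $R$ from a distribution $\pi(\cdot\mid Y,M)$.

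Public coins are treated as part of $M$. They are independent of $X$, so $I(X;M)$ is still at most the number of bits Alice sends. We measure Bob's private randomness by $H(R\mid Y,M)$. This is zero for a deterministic or public-coin reply, and it never exceeds the length of the reply.

**Remarks.** A reply is necessary in general. If $f=Y$ is a fair bit independent of $X$ and Bob is silent, then $|A-B|=1/2$.

### 2.3 Properties of the Residual

Define the *residual*
$$
V=\mathbb E[f-B\mid X,M,R].
$$
This is the bias that Alice attributes to Bob's estimate at the end of the protocol. The next proposition is proved in Appendix A.

**Proposition 1.** *For every two-message protocol:*

1. *$\mathbb E\|V\|\le\mathbb E\|A-B\|$.*
2. *If $R$ determines an axis-parallel cube of side $\eta$ that contains $B$, then $\|A-B\|\le\|V\|+\eta$.*

It therefore suffices to find a message after which Bob's estimate is nearly calibrated conditionally on Alice's entire input.

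## 3 Layered Messages

Alice knows the prior, so she can compute where Bob's estimate is miscalibrated and tell him. This changes his estimate and may create new errors. She can compute those too, without hearing from him.

### 3.1 Construction

Fix $\epsilon\in(0,1)$ and partition $[0,1]^d$ into $\lceil4/\epsilon\rceil^d$ cubes of side at most $\epsilon/4$, called *cells*. We define messages $M_0,M_1,\dots$, each a function of $X$, starting with the empty message $M_0$.

Given $M_j$, let $B_j=\mathbb E[f\mid Y,M_j]$ and let $C_j$ be the cell containing $B_j$. For an input $x$ and a cell $\kappa$, put
$$
v_j(x,\kappa)=\mathbb E[f-B_j\mid X=x,\ C_j=\kappa],
$$
with value zero if the conditioning event is null. Define $h_j(x,\kappa)\in\{0,\pm e_1,\dots,\pm e_d\}$ as follows.

- If $\|v_j(x,\kappa)\|\le\epsilon/2$, then $h_j(x,\kappa)=0$.
- Otherwise $h_j(x,\kappa)$ is a signed basis vector with $\langle h_j(x,\kappa),v_j(x,\kappa)\rangle=\|v_j(x,\kappa)\|$.

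The message $M_{j+1}$ consists of $M_j$ followed by the table $h_j(X,\cdot)$.

The *protocol of depth $j$* sends $M=M_j$ and replies with $R=C_j$.

### 3.2 Performance Guarantee

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. For every instance there is a depth $j\le d/(\delta\epsilon^2)$ at which the parties both $\epsilon$-agree and $(\epsilon,\delta)$-agree. Alice sends at most*
$$
\frac{d}{\delta\epsilon^2}\left\lceil\frac4\epsilon\right\rceil^d\lceil\log(2d+1)\rceil
$$
*bits, and Bob sends at most $d\lceil\log\lceil4/\epsilon\rceil\rceil$ bits.*

*Proof.* Write $V_j=v_j(X,C_j)$ and $U_j=h_j(X,C_j)$. Since $M_j$ is a function of $X$, the variable $V_j$ is the residual of the protocol of depth $j$. Let
$$
\beta_j=\mathbb E\big[\|V_j\|\,\mathbb 1[\|V_j\|>\epsilon/2]\big],\qquad
\alpha_j=\mathbb P(\|V_j\|>\epsilon/2),\qquad
\Delta_j=\mathbb E\|B_{j+1}-B_j\|_2^2 .
$$
Then $\mathbb E\|U_j\|_2^2=\alpha_j\le2\beta_j/\epsilon$.

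The variable $U_j$ is a function of $(X,C_j)$. It is also a function of $(Y,M_{j+1})$, because Bob can compute $C_j$ and look it up in the table. Using these two facts in turn, and then Cauchy–Schwarz,
$$
\beta_j=\mathbb E\langle U_j,f-B_j\rangle=\mathbb E\langle U_j,B_{j+1}-B_j\rangle\le\sqrt{\alpha_j\Delta_j}\le\sqrt{2\beta_j\Delta_j/\epsilon}.
$$
Hence $\beta_j\le2\Delta_j/\epsilon$.

The sequence $(B_j)$ is a martingale in $[0,1]^d$, so $\sum_j\Delta_j\le d/4$ and $\sum_j\beta_j\le d/(2\epsilon)$. Some $j<\lceil d/(\delta\epsilon^2)\rceil$ therefore has $\beta_j\le\delta\epsilon/2$. This $j$ depends only on the instance, so its choice reveals nothing about the inputs.

At this depth, Proposition 1 gives $\|A-B\|\le\|V_j\|+\epsilon/4$. Consequently
$$
\mathbb P(\|A-B\|>\epsilon)\le\alpha_j\le\delta,\qquad
\mathbb E\|A-B\|\le\frac\epsilon2+\beta_j+\frac\epsilon4\le\epsilon .
$$
The bit counts follow because $M_j$ consists of $j$ tables and $R$ names one cell. ∎

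### 3.3 Computational Properties

Each layer requires two families of conditional expectations. If the instance is given as a table, the protocol can be built with a number of arithmetic operations polynomial in the size of the table and in the bound of Theorem 2.

The proof also works with any function of $X$ as $M_0$. Alice can thus append the tables to any deterministic message she wants to send. The result is agreement, and Bob's mean squared error does not increase.

## 4 The Price of Two Messages

The protocol looks wasteful, since Alice sends about $\epsilon^{-2}$ tables with about $\epsilon^{-d}$ entries each, and the analysis uses only one entry from each table. Our main theorem shows that the product of the two factors is needed.

**Theorem 3 (Lower bound).** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For all $d\ge1$, $\epsilon\in(0,\epsilon_0]$ and $\rho\in[0,\epsilon^{-1/2}]$, there is an instance on which every two-message protocol with $\mathbb E\|A-B\|\le\epsilon$ and $H(R\mid Y,M)\le\rho$ satisfies*
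$$
I(X;M)\ \ge\ \frac{c_0}{(40\epsilon)^d\,\epsilon^2\,(1+\rho)^2\log(1/\epsilon)} .
$$

The proof is in Appendix B. Taking $\rho=0$ here and $\delta=1/2$ in Theorem 2 gives the following.

**Corollary 4.** *There are absolute constants $c,C>0$ such that for all $d\ge1$ and $\epsilon\le\epsilon_0$,*
$$
\frac{(c/\epsilon)^{d+2}}{\log(1/\epsilon)}\ \le\ \mathrm{CC}_2(\epsilon,d)\ \le\ (C/\epsilon)^{d+2}.
$$

**Interpretation of Theorem 3.** With $\rho=0$, the reply may be arbitrarily long. With $\rho$ polylogarithmic in $1/\epsilon$, the theorem covers all randomized protocols whose reply has polylogarithmic length, and the exponent is still $d+2$. The bound is on mutual information, so it also limits how little of her input Alice can disclose.

**The hard instance.** The instance has integer parameters $K,n,s$ and a fixed array of *offsets* $b_{i\ell}\in\{0,\dots,K-1\}$, for $i\in[n]$ and $\ell\in[s]$. When $\rho=0$, the parameter $K$ has order $1/\epsilon$, $s$ has order $\log K$, and $n$ has order $K/(s\epsilon^2)$.

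A *position* is a pair $t=(z,i)$, where $i\in[n]$ and $z\in\{0,\dots,K-1\}^{d-1}$ is called its *line*. When $d=1$ there is a single line. Order the $N=nK^{d-1}$ positions arbitrarily and identify them with $[N]$.

Alice holds a uniform string $X\in\{0,1\}^N$. Independently, a position $T=(z,i)$ and an index $L\in[s]$ are drawn uniformly. Bob holds $Y=(T,L,X_{<T})$. The target is
$$
f=\left(\frac{b_{iL}+KX_T}{2K},\ \frac zK\right)\in[0,1]^d. \tag{1}
$$
Write $p_t=\mathbb P(X_t=1\mid X_{<t},M)$. Since $(T,L)$ is independent of $(X,M)$,
$$
B=\left(\frac{b_{iL}+Kp_T}{2K},\ \frac zK\right). \tag{2}
$$

**Intuition.** Whatever Alice sends, the errors $X_t-p_t$ are martingale differences. Announcing a sum of her bits does not make them cancel, because Bob combines the sum with his prefix and changes $p_t$. If her message is much shorter than $N$, most of these errors have constant size.

A reply that pools $D$ positions then leaves a residual of order $1/\sqrt D$. So a typical reply must pool about $\epsilon^{-2}$ positions, and agreement requires Bob's estimates at those positions to be nearly equal. If his estimates are spread over about $\epsilon^{-d}$ cells, there are too few positions for this.

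Alice could try to move the estimates into a few cells by biasing her bits, which costs little information. The offsets prevent this. Changing $p_t$ translates $s$ estimates together, and a sparse set of cells rarely contains much of any translate of a random pattern.

**Other criteria.** Polynomial lower bounds survive when either hypothesis of Theorem 3 is relaxed. The following is proved in Appendix C.

**Proposition 5.** *For all sufficiently small $\epsilon$:*

1. *There is an instance with $d=1$ on which every two-message protocol achieving $\epsilon$-agreement, with arbitrary private randomness, has $I(X;M)=\Omega(\epsilon^{-2})$.*
2. *For every $d$ there is an instance on which every two-message protocol achieving $(\epsilon,1/4)$-agreement with $H(R\mid Y,M)=0$ has $I(X;M)\ge(40\epsilon)^{-d}/12$.*

## 5 Relationship to Interactive Protocols

For $d=1$, Aaronson's discretized protocol achieves $\mathbb E(A-B)^2\le\epsilon^2$, and hence $\epsilon$-agreement, with $O(\epsilon^{-2})$ bits on every instance (Aaronson, 2005; see Frongillo et al., 2023, for this form). By Corollary 4, interaction therefore reduces the worst-case communication by a factor of $\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$.

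On particular instances the saving is exponential, and one extra message is enough.

**Corollary 6.** *For all $d\ge1$ and $\epsilon\le\epsilon_0/2$ there is an instance on which three messages of total length $O(d\log(1/\epsilon))$ give exact agreement, while deterministic two-message $\epsilon$-agreement needs $(c'/\epsilon)^{d+2}/\log(1/\epsilon)$ bits, whichever party is designated to speak first. Here $c'>0$ is an absolute constant.*

*Proof.* Take the instance of Theorem 3 with parameters $2\epsilon$ and $\rho=0$. Let a fair coin, included in both inputs, decide which party holds the string. Conditionally on the first speaker holding the string, the expected disagreement is at most $2\epsilon$, so Theorem 3 applies.

With three messages, the party holding $(T,L)$ announces it at their first turn, and the other answers with $X_T$. Both then know $f$. The cost is $O(\log(Ns))=O(d\log(1/\epsilon))$. ∎

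## 6 Conclusion

Agreement at a cost independent of the prior needs only one message and one reply. For each fixed $d$, the deterministic cost of $\epsilon$-agreement in two messages is $\epsilon^{-(d+2)}$ up to one logarithmic factor. Our results leave open the exact exponent for long privately randomized replies, for a constant failure probability, and for three or more messages.

## Appendix A. Proof of Proposition 1

By the definition of $A$,
$$
V=A-\mathbb E[B\mid X,M,R]=\mathbb E[A-B\mid X,M,R].
$$
Part (1) follows from Jensen's inequality. For Part (2), both $B$ and $\mathbb E[B\mid X,M,R]$ lie in the closure of the cube determined by $R$. They are therefore within $\eta$ of each other, and the triangle inequality gives the claim. ∎

## Appendix B. Proof of Theorem 3

We need three lemmas. The first provides the offsets.

**Lemma 7.** *Let $K\ge1$, $s=\lceil800\ln(40(K+1))\rceil$ and $n\ge1200K$. There are offsets $b_{i\ell}\in\{0,\dots,K-1\}$ such that, for every $F\subseteq\{0,\dots,2K-1\}$ with $|F|\le K/40$ and all $u_1,\dots,u_n\in\{0,\dots,K\}$,*
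$$
\big|\{(i,\ell)\in[n]\times[s]:\ b_{i\ell}+u_i\in F\}\big|\le\frac{ns}{10}.
$$

*Proof.* By Hoeffding's inequality, the average of $k$ independent $[0,1]$-valued variables exceeds its mean by more than $1/40$ with probability at most $e^{-k/800}$.

Choose the offsets independently and uniformly, and fix $F$. Put
$$
Z_{iu}=\frac1s\big|\{\ell:b_{i\ell}+u\in F\}\big|,\qquad Z_i=\max_{0\le u\le K}Z_{iu}.
$$
Since $\mathbb EZ_{iu}\le1/40$, we have $\mathbb P(Z_i>1/20)\le(K+1)e^{-s/800}\le1/40$. Hence $\mathbb EZ_i\le3/40$. The $Z_i$ are independent, so
$$
\mathbb P\Big(\frac1n\sum_iZ_i>\frac1{10}\Big)\le e^{-n/800}\le e^{-3K/2}<4^{-K}.
$$
A union bound over the at most $4^K$ sets $F$ completes the proof. ∎

The second lemma bounds a martingale from below. It holds even if the martingale is stopped adaptively, which matters because Bob may stop using a reply once its errors happen to cancel.

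**Lemma 8.** *Let $\xi_1,\dots,\xi_N$ be martingale differences, $S=\sum_t\xi_t$ and $Q=\sum_t\xi_t^2$. For every $\Lambda>0$,*
$$
\mathbb E\min\{Q,\Lambda^2\}\le6\Lambda\,\mathbb E|S|.
$$

*Proof.* The weak-type inequality for the martingale square function (Burkholder, 1973) states that $\lambda\,\mathbb P(\sqrt Q>\lambda)\le3\,\mathbb E|S|$ for all $\lambda>0$. Therefore
$$
\mathbb E\min\{Q,\Lambda^2\}=\int_0^\Lambda2\lambda\,\mathbb P(\sqrt Q>\lambda)\,d\lambda\le6\Lambda\,\mathbb E|S|. \qquad ∎
$$

**Lemma 9.** *Let $X$ be uniform on $\{0,1\}^N$, let $p_t=\mathbb P(X_t=1\mid X_{<t},M)$, and let $T$ be uniform on $[N]$ and independent of $(X,M)$. If $I(X;M)\le N/60$, then $\mathbb P(p_T\notin[1/4,3/4])\le1/10$.*

*Proof.* Let $H_2$ be the binary entropy function. The chain rule gives $I(X;M)=N\,\mathbb E[1-H_2(p_T)]$. The integrand is nonnegative, and it exceeds $1-H_2(1/4)>1/6$ when $p_T\notin[1/4,3/4]$. Now apply Markov's inequality. ∎

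**Proof of Theorem 3.** Set
$$
K=\Big\lfloor\frac1{20\epsilon}\Big\rfloor,\quad
s=\lceil800\ln(40(K+1))\rceil,\quad
D_0=\frac1{(160\,\epsilon\,(1+10\rho))^2},\quad
n=\Big\lfloor\frac{KD_0}{121s}\Big\rfloor .
$$
Since $\rho\le\epsilon^{-1/2}$, we have $D_0\ge1/(1760^2\epsilon)$, while $s=O(\log(1/\epsilon))$. For a small enough absolute constant $\epsilon_0$, it follows that $n\ge1200K$ and $K\ge1/(40\epsilon)$. Use the instance (1) with the offsets of Lemma 7, and put
$$
D=\frac{120\,ns}{K}<D_0 .
$$

We will show that $I(X;M)>N/60$. This proves the theorem, because $N=nK^{d-1}\ge K^dD_0/(242s)$. Suppose, then, that a protocol satisfies the hypotheses and has $I(X;M)\le N/60$.

**Step 1: Bob's estimates are spread out.** Fix a value $(x,m)$ of $(X,M)$. This fixes every $p_t$. Assign to each pair $(t,\ell)$, where $t=(z,i)$, the *slot*
$$
\big(b_{i\ell}+\lfloor Kp_t\rfloor,\ z\big).
$$
Its first coordinate lies in $\{0,\dots,2K-1\}$. Call a slot *crowded* if more than $40ns/K$ pairs are assigned to it.

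Each line has $ns$ pairs, and so at most $K/40$ crowded slots. Apply Lemma 7 on each line $z$, with $F$ the set of first coordinates of its crowded slots and $u_i=\lfloor Kp_{(z,i)}\rfloor$. It follows that, for every $(x,m)$, at most one tenth of all pairs lie in crowded slots.

**Step 2: Good outcomes.** Call an outcome $(X,M,T,L,R)$ *good* if

1. the slot of $(T,L)$ is not crowded;
2. $p_T\in[1/4,3/4]$;
3. $\|A-B\|<1/(2K)$;
4. $\log(1/\pi(R\mid Y,M))\le10\rho$.

Each condition fails with probability at most $1/10$. For the first this is Step 1, and for the second it is Lemma 9. For the third, Markov's inequality gives the bound $2K\epsilon\le1/10$. For the fourth, the left side is nonnegative with mean $H(R\mid Y,M)\le\rho$. Markov's inequality applies if $\rho>0$, and the left side vanishes almost surely if $\rho=0$.

The outcome is thus good with probability at least $3/5$. On good outcomes, $\lfloor\log(1/\pi(R\mid Y,M))\rfloor$ takes at most $1+10\rho$ values. Hence there is a constant $w\in(0,1]$ for which the event
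$$
\mathcal E=\{\text{the outcome is good and }w/2<\pi(R\mid Y,M)\le w\}
$$
has probability at least $3/(5(1+10\rho))$.

For each reply $r$, let $G_r=G_r(X,M)$ be the set of pairs $(t,\ell)$ for which the outcome $(X,M,t,\ell,r)$ lies in $\mathcal E$. Since $(T,L)$ is uniform and independent of $(X,M)$,
$$
\frac{3}{5(1+10\rho)}\le\mathbb P(\mathcal E)\le\frac{w}{Ns}\sum_r\mathbb E|G_r|. \tag{3}
$$

**Step 3: Each reply pools few good pairs.** Fix $(x,m,r)$. This fixes Alice's estimate $A$. Let $(t,\ell)\in G_r$ with $t=(z,i)$.

By (2) and condition 3, each coordinate of $z$ is at distance less than $1/2$ from the corresponding coordinate of $KA$. This determines $z$. Also $|b_{i\ell}+Kp_t-2KA_1|<1$, so the first coordinate of the slot is an integer in the open interval $(2KA_1-2,\ 2KA_1+1)$.

The pairs in $G_r$ therefore occupy at most three slots, none of which is crowded. Hence, always,
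$$
|G_r|\le3\cdot\frac{40ns}K=D. \tag{4}
$$

**Step 4: The residual is given by martingales.** For each reply $r$, define
$$
W_{r,t}=\sum_{\ell=1}^s\pi\big(r\mid(t,\ell,X_{<t}),M\big),\qquad
S_r=\sum_{t=1}^NW_{r,t}\,(X_t-p_t).
$$
The weight $W_{r,t}$ is a function of $(M,X_{<t})$. The summands of $S_r$ are therefore martingale differences for the filtration generated by $(M,X_{\le t})$.

By (1) and (2), the first coordinate of $f-B$ is $(X_T-p_T)/2$. So
$$
\mathbb E\big[(f-B)_1\,\mathbb 1[R=r]\ \big|\ X,M\big]=\frac{S_r}{2Ns}.
$$
Taking absolute values, summing over $r$ and averaging gives the expected absolute value of the first coordinate of $V$. By Proposition 1,
$$
\frac1{2Ns}\sum_r\mathbb E|S_r|\le\mathbb E\|V\|\le\epsilon. \tag{5}
$$

**Step 5: The martingales are too large.** Let $Q_r=\sum_tW_{r,t}^2(X_t-p_t)^2$, and let $g_{r,t}$ be the number of indices $\ell$ with $(t,\ell)\in G_r$.

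If $g_{r,t}\ge1$, then $W_{r,t}\ge wg_{r,t}/2$, and condition 2 gives $|X_t-p_t|\ge1/4$. Since $g_{r,t}$ is an integer,
$$
Q_r\ge\frac{w^2}{64}\sum_tg_{r,t}^2\ge\frac{w^2}{64}|G_r|.
$$
This inequality holds pointwise, so it does not matter that $G_r$ depends on the whole of $X$.

Take $\Lambda=w\sqrt D/8$. By (4), $\min\{Q_r,\Lambda^2\}\ge w^2|G_r|/64$. Lemma 8 then gives
$$
w\,\mathbb E|G_r|\le48\sqrt D\;\mathbb E|S_r|.
$$
Summing over $r$ and using (3) and (5),
$$
\frac3{5(1+10\rho)}\le96\,\epsilon\sqrt D .
$$
This says that $D\ge D_0$, a contradiction. ∎

## Appendix C. Proof of Proposition 5

**Part (1).** Let $N=\lfloor(108\epsilon)^{-2}\rfloor$. Let $X$ be uniform on $\{0,1\}^N$ and let $T$ be an independent uniform position. Set $Y=(T,X_{<T})$ and $f=X_T$.

With $p_t$ as in Lemma 9, we have $B=p_T$. Put $S=\sum_t(X_t-p_t)$ and $Q=\sum_t(X_t-p_t)^2\le N$. Then $\mathbb E[V\mid X,M]=S/N$, so Proposition 1 gives $\mathbb E|S|\le\epsilon N$.

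If $I(X;M)\le N/60$, then Lemma 9 and Lemma 8 with $\Lambda=\sqrt N$ give
$$
\frac9{10}\cdot\frac N{16}\le\mathbb EQ\le6\sqrt N\cdot\epsilon N.
$$
Thus $\epsilon\sqrt N\ge3/320>1/108$, contradicting the choice of $N$. Hence $I(X;M)>N/60$.

**Part (2).** Let $K=\lfloor1/(20\epsilon)\rfloor$ and let $Y$ be uniform on $\{0,\dots,K-1\}^d$. Independently, let $X$ consist of independent fair bits $X_y$, one for each value $y$ of $Y$. Set
$$
f=\frac1K\Big(Y+\frac{X_Y}4e_1\Big),\qquad\text{so that}\qquad B=\frac1K\Big(Y+\frac{q_Y}4e_1\Big),
$$
where $q_y=\mathbb P(X_y=1\mid M)$.

Fix $(x,m)$. The reply partitions the values of $Y$ into classes, and $A$ is constant on each class. Call $y$ *successful* if $\|A-B\|\le\epsilon$ when $Y=y$. Distinct values of $Y$ give estimates $B$ at distance at least $3/(4K)>2\epsilon$, so each class has at most one successful member.

Let $\sigma$ be the fraction of values $y$ that are successful and alone in their class. The fraction of successful values is at most $\sigma+(1-\sigma)/2$. Its expectation is at least $3/4$, so $\mathbb E\sigma\ge1/2$.

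If $y$ is alone in its class, then $A=f$. If it is also successful, then $|x_y-q_y|\le4K\epsilon\le1/5$, and so $1-H_2(q_y)>1/6$. Since the bits of $X$ are independent,
$$
I(X;M)\ge\sum_yI(X_y;M)=\sum_y\mathbb E[1-H_2(q_y)]\ge\frac{K^d\,\mathbb E\sigma}6\ge\frac{(40\epsilon)^{-d}}{12}. \qquad ∎
$$
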